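# A Negative Risk Is a Point of No Return for Gradient Flow on Homogeneous Networks: Blow-Up, Collapse and Correction in Logistic Classification from Two Unlabeled Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled-unlabeled (UU) classification minimizes an unbiased risk estimator that can take negative values. Lu et al. (2020) conjectured that these values are a cause of overfitting, and proposed a correction. We study the conjecture for gradient flow on bias-free networks with the logistic loss, when the test prior lies between the two training priors.

First, for every dataset and initialization, a ReLU network with at least three layers blows up in finite time *if and only if* its training objective becomes negative. Second, for two-layer networks of any width and initialization, on almost every nearly orthogonal sample, a negative objective forces a *collapse*. All test points with positive and comparable correlations to the training inputs eventually receive the same label. Third, for symmetric priors, nearly orthogonal and positively correlated inputs, and a specified initialization with small hidden weights, the correction prevents this collapse.

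On high-dimensional Gaussian mixtures whose class means form an acute angle, the corrected method therefore ends with test error near 0. From the same initialization, the unbiased method ends at chance level.

## 1 Introduction

Labels are often the most expensive part of a classification problem. A binary classifier can be trained without them, from two unlabeled (U) datasets with different known class priors. Lu et al. (2019) did so by rewriting the classification risk in terms of the two U distributions. Similar unbiased estimators are used for noisy labels (Natarajan et al., 2013) and positive-unlabeled data (Kiryo et al., 2017).

With neural networks, the unbiased UU method can overfit severely. Lu et al. (2020) observed that this happens in the runs whose empirical risk becomes negative, and conjectured a causal link. They applied a correction function to the two class-wise parts of the risk and obtained much higher accuracy.

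The available theory explains neither observation. It gives the corrected and unbiased minimizers the same convergence rate over a class of bounded norm (Kiryo et al., 2017; Lu et al., 2020; see also the survey of Wang et al., 2026). Such upper bounds do not show that the unbiased method fails, or why the value zero matters. Feng et al. (2026) analyze a failure of noise correction, but for an idealized predictor that memorizes each input separately.

In this paper, we follow the training trajectory itself. For gradient flow with the logistic loss, under the standing assumptions of Sec. 2, we prove the following.

- **Zero is an exact threshold** (Theorem 2). Once the objective is negative, it tends to −∞. This takes finite time for three or more layers, and happens exponentially fast for two. With linearly independent inputs and no weight decay, every trajectory that improves on the zero function crosses the threshold.
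- **Crossing it ruins a two-layer ReLU network on nearly orthogonal data** (Theorem 4). The neurons that fit one U set outgrow those that fit the other, whatever the width and initialization. Test points with positive and comparable correlations to the training inputs then all receive one label.
- **The correction prevents this** (Theorem 6 and Corollary 7). For symmetric priors and a specified initialization, the class-wise correction of Lu et al. (2020) has test error at most δ on a family of high-dimensional Gaussian mixtures. The unbiased method is equally accurate when its risk reaches zero, and then deteriorates to error at least 1/2 − δ.

We know of no earlier proof that a negative risk forces a gradient-trained network to chance-level accuracy while risk correction prevents it. For three or more layers our account of overfitting is incomplete. We prove blow-up, and for orthogonal inputs we show that locally optimal limit directions are collapsed (Proposition 5). We do not prove that the flow avoids saddle points.

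Several of our tools are borrowed.

- Negative energy is a classical blow-up criterion for parabolic equations (Levine, 1973).
- Our normalized risk and the stationarity of its limit directions follow the analysis of the normalized margin by Lyu and Li (2020).
- The closest blow-up results concern exactly homogeneous objectives that approximate supervised training near the origin (Kumar and Haupt, 2024; Bantzis et al., 2025). Here the actual objective, which is not homogeneous, blows up.
- The description of neurons by finitely many activation patterns is in the spirit of Maennel et al. (2018).
- Orthogonal and nearly orthogonal inputs, and expansions of weights in the training inputs, are used for non-negative losses by Boursier et al. (2022), Cao et al. (2022) and Frei et al. (2023).

**Organization.** Sec. 2 sets up the problem. Sec. 3 states the main results, Sec. 4 applies them to Gaussian mixtures, and Sec. 5 concludes. All proofs are in Appendix A.

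## 2 Preliminaries

This section fixes the risk estimators and the training dynamics.

### 2.1 Learning from two sets of U data

Let $P_\mathrm{p},P_\mathrm{n}$ be the class-conditional distributions on $\mathbb R^D$, and let $\pi_\mathrm{p}$ be the test prior. The test error of $g$ is $\mathrm{err}(g)=\Pr(yg(x)\le0)$.

We observe $n$ independent points $(x_i)_{i\in I}$ from $\theta P_\mathrm{p}+(1-\theta)P_\mathrm{n}$, and $n$ more, $(x_i)_{i\in I'}$, from $\theta'P_\mathrm{p}+(1-\theta')P_\mathrm{n}$. Put $s_i=+1$ on $I$ and $s_i=-1$ on $I'$. Throughout,
$$0<\theta'<\theta<1,\qquad \theta'\le\pi_\mathrm{p}\le\theta .$$
The rewriting coefficients of Lu et al. (2019) are
$$a=\frac{(1-\theta')\pi_\mathrm{p}}{\theta-\theta'},\quad b=\frac{\theta'(1-\pi_\mathrm{p})}{\theta-\theta'},\quad c=\frac{(1-\theta)\pi_\mathrm{p}}{\theta-\theta'},\quad d=\frac{\theta(1-\pi_\mathrm{p})}{\theta-\theta'}.$$
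They satisfy $a\ge b>0$, $d\ge c>0$ and $(a-b)+(d-c)=1$.

Let $\ell(z)=\ln(1+e^{-z})$ and $z_i=g(x_i)$. The two partial risks are
$$L^+=\frac an\sum_{i\in I}\ell(z_i)-\frac cn\sum_{i\in I'}\ell(z_i),\qquad L^-=\frac dn\sum_{i\in I'}\ell(-z_i)-\frac bn\sum_{i\in I}\ell(-z_i).$$
The unbiased and corrected estimators are
$$\widehat R_\mathrm{uu}=L^++L^-,\qquad \widehat R_\mathrm{cc}=f(L^+)+f(L^-),$$
where $f(x)=\max\{x,\lambda x\}$ with $\lambda\le0$. This family contains the ReLU, leaky ReLU and absolute value corrections of Lu et al. (2020).

With $\varsigma(z)=1/(1+e^{-z})$, the force $\alpha_i=-\partial\widehat R_\mathrm{uu}/\partial z_i$ on an output is
$$\alpha_i=\frac{a\varsigma(-z_i)+b\varsigma(z_i)}{n}\quad(i\in I),\qquad \alpha_i=-\frac{d\varsigma(z_i)+c\varsigma(-z_i)}{n}\quad(i\in I').\tag{1}$$
Unlike in supervised learning, it stays bounded away from zero however well the point is fitted.

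### 2.2 Training by gradient flow

A model $g_w$ is *$L$-homogeneous* if each map $g_i:w\mapsto g_w(x_i)$ is locally Lipschitz and semialgebraic, with $g_i(rw)=r^Lg_i(w)$ for $r\ge0$. The main example is the bias-free *ReLU network*
$$g_w(x)=W_L\sigma(\cdots\sigma(W_1x)),\qquad\sigma(z)=\max\{z,0\},$$
with all layers trained. We allow weight decay $\omega\ge0$ and call $F=\widehat R_\mathrm{uu}+\frac\omega2\|w\|^2$ the objective. The symbol $\partial g_i$ denotes the Clarke subdifferential.

**Definition 1 (Trajectory).** An *unbiased trajectory* is a locally absolutely continuous curve $w(t)$, $0\le t<T$, such that for almost every $t$,
$$\dot w=\sum_i\alpha_ih_i-\omega w\qquad\text{for some }h_i\in\partial g_i(w).\tag{2}$$
It is continued as long as possible, so either $T=\infty$ or $w$ is unbounded. A *corrected trajectory* is defined in the same way, with $\omega=0$ and
$$\alpha_i=-\zeta_+\frac{\partial L^+}{\partial z_i}-\zeta_-\frac{\partial L^-}{\partial z_i},\qquad\zeta_\pm\in\partial f(L^\pm).$$

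This includes the Clarke subgradient flows of both objectives. Trajectories exist from every starting point. They need not be unique, and our results hold for all of them.

We use the following chain rule (Davis et al., 2020, Theorem 5.8). If $g$ is locally Lipschitz and semialgebraic and $w(t)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}g(w(t))=\langle h,\dot w\rangle$ for all $h\in\partial g(w(t))$. Applied to the $g_i$ and to $f$, it gives
$$\dot F=-\|\dot w\|^2\quad\text{(unbiased)},\qquad \frac{d}{dt}\widehat R_\mathrm{cc}=-\|\dot w\|^2\quad\text{(corrected)}.\tag{3}$$

## 3 Negative Risk and Its Correction

We first show that a negative objective makes training diverge. We then determine the effect on predictions, and finally analyze the correction.

### 3.1 Why is zero special?

**Theorem 2 (Point of no return).** *Consider an unbiased trajectory of an $L$-homogeneous model with $L\ge2$, on any sample.*

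*(a) If $F$ is never negative, then $T=\infty$ and $\|w(t)-w(0)\|\le\sqrt{tF(w(0))}$.*

*(b) Suppose $F(w(t_0))<0$. Then $\gamma=-F/\|w\|^L$ is non-decreasing on $[t_0,T)$, and $F\to-\infty$ and $\|w\|\to\infty$ as $t\to T$. If $L=2$, then $T=\infty$ and*
$$|F(w(t))|\ge|F(w(t_0))|\,e^{4\gamma(t_0)(t-t_0)}.$$
*If $L>2$, then*
$$T\le t_0+\frac{\|w(t_0)\|^2}{L(L-2)\,|F(w(t_0))|}.$$

*(c) Suppose that the model is a ReLU network, $\omega=0$, and the inputs are linearly independent. If $\widehat R_\mathrm{uu}<\ln2$ at some time, then case (b) occurs.*

The value $\ln2$ is the risk of the zero function. Part (c) requires no lower bound on the width.

No positive level can replace zero in (b). For example, let each class be a single point, and let the sample have exactly the proportions $\theta,\theta'$. Then $\widehat R_\mathrm{uu}$ is the supervised logistic risk, which can be arbitrarily small but is never negative.

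Since $\widehat R_\mathrm{cc}\ge0$, the proof of (a) also shows that corrected trajectories never blow up in finite time, at any depth.

### 3.2 From a negative risk to overfitting

Diverging weights can be harmless, as in supervised logistic regression on separable data. The harm here comes from a competition between the two U sets. We study it in the high-dimensional regime.

**Definition 3 (Nearly orthogonal sample).** The sample is *$(\eta,\rho)$-orthogonal*, where $0<n\rho\le\eta$, if
$$\big|\|x_i\|^2-1\big|\le\eta,\qquad|\langle x_i,x_k\rangle|\le\rho\quad(i\ne k).$$
For $K\ge1$, a test point $x$ is *$K$-typical* if $\|x\|\le2$ and $\rho/K\le\langle x,x_i\rangle\le\rho$ for all $i$.

Typical points arise when uncentered signals are observed in high-dimensional noise (Sec. 4). Write a two-layer network as
$$g_w(x)=\sum_ju_j\sigma(\langle v_j,x\rangle).$$

**Theorem 4 (Collapse).** *Let*
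$$\eta<\min\Big\{\frac{\min\{b,c\}}{2(a+d)},\frac1{4K}\Big\}.$$
*For Lebesgue-almost every $(\eta,\rho)$-orthogonal sample, the following holds for every width, initialization and $\omega\ge0$. If the objective becomes negative along an unbiased trajectory of a two-layer ReLU network, then there is a sign $s\in\{\pm1\}$ such that:*

*(a) every accumulation point of $w(t)/\|w(t)\|$ has $su_j\ge0$ for all $j$;*

*(b) $s\,g_{w(t)}(x)\to+\infty$ for every $K$-typical $x$.*

*In particular,*
$$\liminf_{t\to\infty}\mathrm{err}(g_{w(t)})\ge\min\{\pi_\mathrm{p},1-\pi_\mathrm{p}\}-\Pr(x\text{ is not }K\text{-typical}).$$

The mechanism is as follows. In the limit, positive neurons fit only the first U set and negative neurons fit only the second. By (1), fitting a set never switches off its force. Each group therefore has its own exponential growth rate, and the two rates almost never agree.

Nearly orthogonal inputs are linearly independent. By Theorem 2(c), when $\omega=0$, *every* trajectory that improves on the zero function collapses. Weight decay can avert the collapse only if it keeps $F$ non-negative forever.

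For deeper networks, consider the limiting risk $R_\infty(w)=\lim_{r\to\infty}r^{-L}\widehat R_\mathrm{uu}(rw)$. In case (b) of Theorem 2, every limit direction satisfies the first-order conditions for minimizing $R_\infty$ on the unit sphere (Lemma 8). The local minimizers are collapsed as well.

**Proposition 5 (Deeper networks).** *Consider a ReLU network with $L\ge3$ layers and nonzero, pairwise orthogonal inputs. At every local minimizer of $R_\infty$ on the unit sphere with $R_\infty<0$, all nonzero output weights have the same sign, and the network vanishes on one of the two U sets.*

### 3.3 The corrected risk estimator

We now take symmetric priors, $\pi_\mathrm{p}=1/2$ and $\theta'=1-\theta$, as in the MNIST experiments of Lu et al. (2020).

The two-layer network has $M$ neurons with $u_j(0)>0$ and $M$ with $u_j(0)<0$. The *own set* of a neuron is $I$ in the first case and $I'$ in the second. We call the initialization *admissible* if
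$$|u_j(0)|=\frac{n^{1/4}}{\sqrt M},\qquad\|v_j(0)\|\le\frac{\eta\rho}{\sqrt M\,n^{1/4}},$$
and each neuron has $\langle v_j(0),x_i\rangle>0$ for at least one $i$ in its own set.

Let $\bar x,\bar x'$ be the means of the two U sets. Let $m_*>0$ be the unique solution of $a\ell(m)=b\ell(-m)$.

**Theorem 6 (The correction prevents collapse).** *For symmetric priors, there are $\eta_1,C>0$, depending only on $\theta,K,\lambda$, with the following property. Let the sample be $(\eta,\rho)$-orthogonal with $\eta\le\eta_1$, and let $\langle x_i,x_k\rangle\ge\rho/K$ for all $i\neq k$. Let $M\ge1$ and $\omega=0$, and let the initialization be admissible. Then:*

*(a) every unbiased trajectory has a first time at which $\widehat R_\mathrm{uu}=0$;*

*(b) every corrected trajectory reaches $\widehat R_\mathrm{cc}=0$ in finite time and is constant afterwards.*

*The network $g$ at either of these times satisfies*
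$$\Big|\frac{g(x)}{nm_*}-\langle\bar x-\bar x',x\rangle\Big|\le C\eta\rho\qquad\text{for every }K\text{-typical }x.\tag{4}$$

The expectation of $\bar x-\bar x'$ is $\theta-\theta'$ times the difference of the class means. The corrected network thus keeps the comparison between the two U sets, which carries the label information. The unbiased network learns the same comparison and then loses it.

## 4 A Separation on Gaussian Mixtures

Let $x=(\mu_y+\xi)/\sqrt D$ with $\xi\sim N(0,I_D)$. The class means have a common norm $\|\mu\|$ and satisfy $\langle\mu_{+1},\mu_{-1}\rangle=\chi\|\mu\|^2$ for a fixed $\chi\in(0,1)$.

**Corollary 7 (Separation).** *For symmetric priors, there is $C=C(\theta,\chi,\lambda)$ with the following property. Let $\delta\in(0,1/2)$, and suppose*
$$n\ge C\ln(M/\delta),\qquad C\sqrt{D\ln(n/\delta)}\le\|\mu\|^2\le\frac{D}{Cn}.$$
*Initialize the $u_j$ as in Sec. 3.3. Draw the $v_j$ independently and uniformly from a sphere about the origin with positive radius at most $\|\mu\|^2/(CD\sqrt Mn^{1/4})$. Let $\omega=0$. Then, with probability at least $1-\delta$, all trajectories satisfy:*

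| Method | Time | Test error |
|---|---|---|
| Unbiased | when $\widehat R_\mathrm{uu}$ first equals $0$ | at most $\delta$ |
| Unbiased | $\liminf$ as $t\to\infty$ | at least $1/2-\delta$ |
| Corrected | at convergence | at most $\delta$ |

The range for $\|\mu\|^2$ is non-empty when $D$ exceeds a constant multiple of $n^2\ln(n/\delta)$. The corrected method uses no validation data and no tuned stopping time.

## 5 Conclusions

For logistic gradient flow on homogeneous networks, zero is the exact level below which the UU objective must diverge. For two-layer ReLU networks on nearly orthogonal, positively correlated data, this divergence forces chance-level predictions. In the symmetric setting of Theorem 6, the class-wise correction prevents it. This proves the conjecture of Lu et al. (2020) in that regime.

Their experiments also involve mini-batches, batch normalization, the sigmoid loss and $D<n$, and our overfitting results cover none of these. We also do not bound the delay between the zero crossing and the loss of accuracy. The main open problem is to prove collapse along the trajectories of deeper networks.

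## A Proofs

Clarke subgradients are convex combinations of limits of gradients. Hence an identity $\langle\nabla g(w),X(w)\rangle=Y(w)$, with $X,Y$ continuous, extends from points of differentiability to all subgradients. In particular, Euler's identity $\langle h_i,w\rangle=Lz_i$ holds for all $h_i\in\partial g_i(w)$.

For a two-layer network, the $(u_j,v_j)$ component of $h_i$ is
$$\big(\sigma(\langle v_j,x_i\rangle),\ u_j\sigma'_{ji}x_i\big).$$
Here $\sigma'_{ji}\in[0,1]$ equals $1$ if $\langle v_j,x_i\rangle>0$ and $0$ if $\langle v_j,x_i\rangle<0$.

### A.1 Proof of Theorem 2

**(a)** By (3), $\int_0^t\|\dot w\|^2\le F(w(0))$. The Cauchy–Schwarz inequality gives the stated bound, which in turn implies $T=\infty$.

**(b)** Since $\ell(-z)=\ell(z)+z$, the risk $\widehat R_\mathrm{uu}$ is $\sum_i\kappa_i\ell(z_i)$ plus a linear function of the outputs. Here $\kappa_i=(a-b)/n\ge0$ on $I$ and $\kappa_i=(d-c)/n\ge0$ on $I'$. The function $\ell(z)-z\ell'(z)$ is the binary entropy of $\varsigma(z)$. Therefore
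$$\widehat R_\mathrm{uu}+\sum_i\alpha_iz_i=\sum_i\kappa_i\big(\ell(z_i)-z_i\ell'(z_i)\big)\ge0.$$

Put $G=-F$ and $r=\|w\|$. For $t\ge t_0$ we have $G>0$ by (3), and so $r>0$. Euler's identity and $L\ge2$ give
$$r\dot r=L\sum_i\alpha_iz_i-\omega r^2\ge-L\widehat R_\mathrm{uu}-\omega r^2\ge LG.\tag{5}$$
Thus $\dot G=\|\dot w\|^2\ge\dot r^2\ge LG\dot r/r$, which says that $\gamma=G/r^L$ is non-decreasing. Using (5) again,
$$\dot G\ge L^2G^2/r^2\ge L^2\gamma(t_0)^{2/L}G^{2-2/L}.$$

For $L=2$, this gives the exponential bound. Also $T=\infty$, because $\|\dot w\|\le C\|w\|$.

For $L>2$, the positive quantity $G^{2/L-1}$ decreases at rate at least $L(L-2)\gamma(t_0)^{2/L}$. This gives the bound on $T$. The increasing function $r$ is then unbounded, and so is $G\ge\gamma(t_0)r^L$.

In both cases $G\to\infty$. The risk is Lipschitz in the outputs and positive at zero, so $G\le Cr^L$. Hence $r\to\infty$.

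**(c)** Suppose that case (a) holds. From some time on, the risk stays below a constant smaller than $\ln2$. So $\max_i|z_i|\ge\varepsilon$ from that time on, for some $\varepsilon>0$.

Choose $x_i^*$ with $\langle x_i^*,x_k\rangle=\mathbb 1\{i=k\}$, and let $X_i(w)=(W_1x_ix_i^{*\top},0,\dots,0)$. Moving in the direction $X_i(w)$ rescales $z_i$ and fixes the other outputs. Hence $\langle h_k,X_i(w)\rangle=z_i\mathbb 1\{i=k\}$, and
$$\langle\dot w,X_i(w)\rangle=\alpha_iz_i.$$
We have $|\alpha_i|\ge\min\{b,c\}/n$ and $\|X_i(w)\|\le C\|w\|$. By (a), for almost all large $t$,
$$\|\dot w\|^2\ge\frac1{C'\|w\|^2}\ge\frac1{C''(1+t)}.$$
This contradicts $\int_0^\infty\|\dot w\|^2\le F(w(0))$. ∎

### A.2 Proof of Theorem 4

We first describe the limit directions.

**Lemma 8.** *In case (b) of Theorem 2, every accumulation point $\bar w$ of $w/\|w\|$ as $t\to T$ satisfies*
$$\nu\bar w=\sum_i\bar\alpha_i\bar h_i\qquad\text{for some }\nu>0\text{ and }\bar h_i\in\partial g_i(\bar w).$$
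*For $i\in I$, we have $n\bar\alpha_i\in[b,a]$, with value $b$ if $g_i(\bar w)>0$ and $a$ if $g_i(\bar w)<0$. For $i\in I'$, we have $-n\bar\alpha_i\in[c,d]$, with value $c$ if $g_i(\bar w)<0$ and $d$ if $g_i(\bar w)>0$.*

*Proof.* By (5), $\tau=\ln r$ is a locally bi-Lipschitz change of time, and it tends to infinity. Let $e=w/r$ and $e'=de/d\tau$. Again by (5),
$$\frac{d\ln\gamma}{dt}=\frac{\|\dot w\|^2}{G}-\frac{L\dot r}r\ge L\,\frac{\|\dot w\|^2-\dot r^2}{r\dot r}=L\|e'\|^2\dot\tau .$$
Since $\gamma$ is bounded, $\int\|e'\|^2d\tau<\infty$.

Suppose $e(\tau_k)\to\bar w$ with $\tau_k\to\infty$. The integrals of $\|e'\|^2$ over $[\tau_k,\tau_k+1]$ tend to zero. We can therefore choose times in these intervals at which (2) holds, with $e'\to0$ and $e\to\bar w$. Dividing (2) by $r^{L-1}$ gives
$$\sum_i\alpha_i\,r^{1-L}h_i=\big(\dot rr^{1-L}+\omega r^{2-L}\big)e+\dot rr^{1-L}e'.$$
Here $r^{1-L}h_i\in\partial g_i(e)$, and $L\gamma(t_0)\le\dot rr^{1-L}\le C$.

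The subdifferential is locally bounded and has a closed graph, so we may pass to the limit along a subsequence. The claims on $\bar\alpha_i$ follow from (1) and $z_i=r^Lg_i(e)$. ∎

Fix an accumulation point $\bar w$, with coordinates $(u_j,v_j)$. Lemma 8 reads
$$\nu v_j=u_j\sum_i\bar\alpha_i\sigma'_{ji}x_i,\qquad\nu u_j=\sum_i\bar\alpha_i\sigma(\langle v_j,x_i\rangle).$$
Taking the inner product of the first equation with $v_j$ gives $\|v_j\|=|u_j|$. Hence $\sum_ju_j^2=1/2$.

For $u_j\ne0$, put $q_j=\nu v_j/|u_j|$. Then
$$q_j=\operatorname{sign}(u_j)\sum_i\bar\alpha_i\sigma'_{ji}x_i,\qquad\|q_j\|=\nu.\tag{6}$$

**Step 1: each neuron fits one set.** Suppose $u_j>0$ and $\langle q_j,x_k\rangle>0$ for some $k\in I'$. Then $\sigma'_{jk}=1$, and (6) gives
$$\langle q_j,x_k\rangle\le-\frac c{2n}+(a+d)\rho<0,$$
a contradiction. So positive neurons vanish on $I'$. Likewise, negative neurons vanish on $I$.

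**Step 2: the two signs cannot coexist.** Let $u_j>0$, and define
$$A=\{i:\langle q_j,x_i\rangle>0\},\qquad Z=\{i:\langle q_j,x_i\rangle=0\}.$$
By Step 1, $A\subseteq I$ and $g_i(\bar w)>0$ on $A$. Thus $\bar\alpha_i=b/n$ on $A$.

By (6), $q_j$ differs from $\frac bn\sum_{i\in A}x_i$ by a vector in the span of $(x_i)_{i\in Z}$. It is also orthogonal to that span. If $\Pi_Z^\perp$ denotes the projection onto the orthogonal complement of the span, then
$$\nu=\frac bn\Big\|\Pi_Z^\perp\sum_{i\in A}x_i\Big\|.$$
A negative neuron gives the analogous formula. If both signs occur, there are therefore $A\subseteq I$, $A'\subseteq I'$ and $Z,Z'\subseteq I\cup I'$ with
$$b\,\Big\|\Pi_Z^\perp\sum_{i\in A}x_i\Big\|=c\,\Big\|\Pi_{Z'}^\perp\sum_{i\in A'}x_i\Big\|>0.\tag{7}$$

Multiply all inputs of the first U set by a factor $\beta>0$. The spans do not change. So the left side of (7) is multiplied by $\beta$, and the right side is fixed. For each of the finitely many choices of index sets, (7) thus holds for at most one $\beta$.

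By polar coordinates in $(x_i)_{i\in I}$ and Fubini's theorem, the samples admitting a relation (7) form a null set. This set does not depend on the network or the trajectory.

Outside this null set, the continuous function $\sum_j\sigma(u_j)^2$ takes only the values $0$ and $1/2$ on the set of accumulation points. That set is connected, being the limit set of a continuous curve in a compact space. So the function is constant on it, which proves (a).

**Step 3: test points.** Suppose $s=+1$; the other case is symmetric. For a nonzero neuron, write (6) as
$$q_j=\sum_{i\in I}\beta_ix_i-\sum_{k\in I'}\beta_kx_k$$
with non-negative coefficients. Let $B$ and $B'$ be their sums over $I$ and $I'$.

If $k\in I'$ and $\beta_k>0$, then $\langle q_j,x_k\rangle=0$ by Step 1. This gives $\beta_k/2\le\rho(B+B')$. Summing over $k$ yields $B'\le2\eta(B+B')$, and hence $B'\le4\eta B$. Since $q_j\ne0$, we have $B>0$.

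Every $K$-typical $x$ now satisfies
$$\langle q_j,x\rangle\ge\rho B(1/K-4\eta)>0.$$
Thus $g_{\bar w}(x)>0$ at every accumulation point. By compactness, $\liminf_t g_{w(t)}(x)/\|w(t)\|^2>0$, which proves (b). The error bound follows from Fatou's lemma. ∎

### A.3 Proof of Proposition 5

We have $R_\infty=\sum_i\phi_i(z_i)$, where each $\phi_i$ vanishes at $0$, is linear on each half-line, and is strictly decreasing in $s_iz_i$.

A local minimizer $w$ on the unit sphere locally minimizes $R_\infty(w)/\|w\|^L$. Replace $W_1$ by $W_1+\varepsilon W_1x_ix_i^\top/\|x_i\|^2$. This multiplies $z_i$ by $1+\varepsilon$ and fixes the other outputs. Differentiating the ratio at $\varepsilon=0$ gives
$$\phi_i(z_i)=L\,R_\infty(w)\,\|W_1x_i\|^2/\|x_i\|^2.\tag{8}$$
This has three consequences:

- $s_iz_i\ge0$ for all $i$;
- $z_i=0$ implies $W_1x_i=0$;
- the outputs of a local minimizer are determined by $W_1$ and the value of $R_\infty$.

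Suppose that both signs occur among the output weights. Split the last hidden layer accordingly, so that $g=g^+-g^-$ with $g^\pm\ge0$. Let $N_\pm>0$ be the squared norm of the incoming and outgoing weights of each group. Multiply these weights by $\sqrt{1\pm\varepsilon/N_\pm}$.

The total norm is unchanged. So is $W_1$, because $L\ge3$. The outputs become
$$z_i+\varepsilon\big(g^+(x_i)/N_++g^-(x_i)/N_-\big).$$
Outputs equal to zero do not move, since $W_1x_i=0$ for them. Hence $R_\infty$ is affine in $\varepsilon$ near $0$, and by local minimality it is constant.

For small $\varepsilon$, the perturbed point is therefore a local minimizer too. By (8), it has the same outputs. This forces $g^\pm(x_i)=0$ for all $i$, contradicting $R_\infty<0$.

So $g$ has a single sign. Together with $s_iz_i\ge0$, this shows that $g$ vanishes on one U set. ∎

### A.4 Proof of Theorem 6

Constants in $O(\cdot)$ depend only on $\theta,K,\lambda$, and $\eta$ is sufficiently small. By Gershgorin's theorem, the Gram matrix of the inputs has eigenvalues in $[1/2,2]$.

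Symmetry of the priors gives $a=d>b=c$. Put
$$\psi(m)=a\varsigma(-m)+b\varsigma(m)\in[b,a],\qquad J(m)=a\ell(m)-b\ell(-m).$$
Then $J'=-\psi$ and $J(m_*)=0$. Steps 1 to 3 concern any initial piece of an unbiased trajectory.

**Step 1: rescaling.** Let
$$U_j=\sqrt Mn^{-1/4}|u_j|,\qquad V_j=\sqrt Mn^{1/4}v_j,\qquad\tau=t/\sqrt n.$$
Let $e_{ji}=1$ if $i$ is in the own set of $j$, and $e_{ji}=-1$ otherwise. Write $\psi_i=\psi(s_iz_i)$. As long as no $u_j$ changes sign,
$$\frac{dV_j}{d\tau}=U_j\sum_ie_{ji}\psi_i\sigma'_{ji}x_i,\qquad\frac{dU_j}{d\tau}=\frac1n\sum_ie_{ji}\psi_i\,\sigma(\langle V_j,x_i\rangle),$$
$$s_iz_i=\frac1M\sum_je_{ji}U_j\,\sigma(\langle V_j,x_i\rangle).$$
Initially $U_j=1$ and $\|V_j\|\le\eta\rho$. The quantity $U_j^2-\|V_j\|^2/n$ is conserved. Hence $U_j\ge1/2$ throughout, and the signs never change.

Write
$$V_j=V_j(0)+\sum_ie_{ji}P_{ji}x_i,\qquad P_{ji}(\tau)=\int_0^\tau U_j\psi_i\sigma'_{ji}.$$
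Each $P_{ji}$ is non-negative and non-decreasing. Let $B_j$ be the sum of $P_{ji}$ over the own set of $j$.

**Step 2: activation pattern.** Let $k$ lie outside the own set of $j$. Since the inputs are positively correlated,
$$\langle V_j,x_k\rangle\le\rho(B_j+2\eta)-P_{jk}/2.$$
The coefficient $P_{jk}$ grows only when the left side is non-negative, and $B_j$ is non-decreasing. Therefore
$$P_{jk}\le2\rho(B_j+2\eta),\qquad\sigma(\langle V_j,x_k\rangle)\le\rho(B_j+2\eta).\tag{9}$$
For $i$ in the own set, (9) gives
$$\langle V_j,x_i\rangle\ge\frac{\rho B_j}K-2\eta\rho-2n\rho^2(B_j+2\eta)\ge\rho\Big(\frac{B_j}{2K}-3\eta\Big).\tag{10}$$

A positive pre-activation on the own set has derivative at least $U_j(b(1-\eta)-a\eta)>0$, so it stays positive. By admissibility, each neuron has such a point from the start. Hence $B_j\ge b\tau/2$. By (10), every neuron is active on its entire own set for $\tau>\tau_1:=12K\eta/b$.

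**Step 3: comparison with a planar system.** Let $U,P$ solve
$$\frac{dP}{d\tau}=U\psi(UP),\qquad\frac{dU}{d\tau}=P\psi(UP),\qquad U(0)=1,\quad P(0)=0.$$
The margin $m=UP$ has derivative $(U^2+P^2)\psi(m)\ge b$. It therefore reaches $m_*$ at a time $\tau_*=O(1)$. We work on $[0,\tau_*+1]$.

Let $Q$ be the maximum of $1$, the $U_j$, and the own-set coefficients $P_{ji}$. Then $\rho B_j\le\eta Q$. By (9), coefficients and activations outside the own set are $O(\eta Q)$. On the own set,
$$\langle V_j,x_i\rangle=P_{ji}+O(\eta Q).$$
It follows that $dQ/d\tau=O(Q)$, and so $Q=O(1)$.

Let $m_i$ be the average of $U_jP_{ji}$ over the $M$ neurons whose own set contains $i$. Then $s_iz_i=m_i+O(\eta)$. For $\tau>\tau_1$, with $i$ ranging over the own set of $j$,
$$\frac{dP_{ji}}{d\tau}=U_j\psi(m_i)+O(\eta),\qquad\frac{dU_j}{d\tau}=\frac1n\sum_{i}P_{ji}\psi(m_i)+O(\eta).$$

Without the error terms, this system has the solution $U_j=U$, $P_{ji}=P$. On bounded sets it is Lipschitz in the maximum norm, uniformly in $n$ and $M$. On $[0,\tau_1]$, every variable moves by $O(\eta)$. Grönwall's inequality therefore gives
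$$U_j=U+O(\eta),\qquad P_{ji}=P+O(\eta),\qquad L^\pm=J(m)+O(\eta).$$

The function $J(m(\tau))$ decreases at rate at least $b^2$. So each of $L^+$, $L^-$ and $\widehat R_\mathrm{uu}$ starts positive and first vanishes at a time $\tau_*+O(\eta)$. This proves (a).

Define $w^\circ$ by $U_j=U(\tau_*)$ and $V_j=P(\tau_*)\sum_{i\text{ own}}x_i$, keeping the initial signs. Then $\|w^\circ\|=O(n^{1/4})$. At each of the three vanishing times, all coefficients of $V_j$ are within $O(\eta)$ of those of $V_j^\circ$. The Gram bound gives $\|V_j-V_j^\circ\|=O(\eta\sqrt n)$. Thus, at these times,
$$\|w-w^\circ\|=O(\eta n^{1/4}),\qquad L^\pm=O(\eta).\tag{11}$$

**Step 4: the corrected trajectory stops.** A corrected trajectory is an unbiased one until $L^+$ or $L^-$ first vanishes. At that time (11) holds. We now bound its speed from below near $w^\circ$.

Put $\psi_1=a\varsigma(-m_*)$ and $\psi_2=b\varsigma(m_*)$. We claim that $\psi_1>\psi_2$. With $k=a/b>1$,
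$$J(\ln k)=b\big[k\ln(1+1/k)-\ln(1+k)\big].$$
The bracket vanishes at $k=1$. Its derivative is
$$\ln(1+1/k)-\frac2{1+k}<\frac1k-\frac2{1+k}\le0\qquad(k\ge1).$$
Hence $J(\ln k)<0$, so $m_*<\ln(a/b)$. This is the claim.

Write $g=g^+-g^-$, grouping the neurons by their initial signs. At $w^\circ$, each $g^\pm$ equals $m_*+O(\eta)$ on its own set and $O(\eta)$ on the other set.

Consider the ball $\|w-w^\circ\|\le\varepsilon n^{1/4}$, where $\varepsilon\le1$. By the Gram bound and Cauchy–Schwarz, the vectors $(g^\pm(x_i))_i$ change by $O(\varepsilon\sqrt n)$ in Euclidean norm within this ball.

The corrected forces are
$$n\alpha_i=\zeta_+a\varsigma(-z_i)+\zeta_-b\varsigma(z_i)\quad(i\in I),$$
$$n\alpha_i=-\zeta_-a\varsigma(z_i)-\zeta_+b\varsigma(-z_i)\quad(i\in I').$$
These expressions are $O(\|\zeta\|)$ in size and $O(\|\zeta\|)$-Lipschitz in $z_i$. In the ball, with dots denoting derivatives in the original time $t$, we obtain
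$$\sum_{j:\,u_j(0)>0}u_j\dot u_j=\sum_i\alpha_ig^+(x_i)=m_*(\psi_1\zeta_++\psi_2\zeta_-)+O(\varepsilon+\eta)\|\zeta\|,$$
$$\sum_{j:\,u_j(0)<0}u_j\dot u_j=-\sum_i\alpha_ig^-(x_i)=m_*(\psi_2\zeta_++\psi_1\zeta_-)+O(\varepsilon+\eta)\|\zeta\|.$$

The matrix of the leading terms is invertible, since $\psi_1>\psi_2>0$. The left sides are $O(n^{1/4}\|\dot w\|)$. While $\widehat R_\mathrm{cc}>0$, one of $\zeta_\pm$ equals $1$ or equals $\lambda\ne0$. Fixing a small constant $\varepsilon$, we conclude that in the ball,
$$\|\dot w\|\ge n^{-1/4}/C\qquad\text{whenever }\widehat R_\mathrm{cc}>0.$$

By (3) and (11), the distance traveled before leaving the ball or reaching $\widehat R_\mathrm{cc}=0$ is at most
$$Cn^{1/4}\int\|\dot w\|^2dt=O(\eta n^{1/4}).$$
For small $\eta$, the trajectory therefore stays in the ball. The corrected risk decreases at rate at least $n^{-1/2}/C^2$, so it reaches zero in finite time. Afterwards, (3) and $\widehat R_\mathrm{cc}\ge0$ force $\dot w=0$.

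This proves (b), and the final point still satisfies $\|w-w^\circ\|=O(\eta n^{1/4})$.

**Step 5: test points.** Let $x$ be $K$-typical. Every neuron of $w^\circ$ is active on $x$, so
$$g_{w^\circ}(x)=nm_*\langle\bar x-\bar x',x\rangle.$$
By the Gram bound, the projection of $x$ onto the span of the inputs has norm at most $2\rho\sqrt n$. Both $v_j^\circ$ and $v_j-v_j(0)$ lie in that span. Hence
$$|\langle v_j^\circ,x\rangle|\le2\rho\sqrt n\,\|v_j^\circ\|,\qquad|\langle v_j-v_j^\circ,x\rangle|\le2\rho\sqrt n\,\|v_j-v_j^\circ\|+2\|v_j(0)\|.$$
Summing over neurons with Cauchy–Schwarz gives
$$|g_w(x)-g_{w^\circ}(x)|=O(n^{1/4})\big(\rho\sqrt n\,\|w-w^\circ\|+\eta\rho n^{-1/4}\big)=O(\eta n\rho).$$
This is (4). ∎

### A.5 Proof of Corollary 7

Take $\rho=2\|\mu\|^2/D$ and $K=4/\chi$. Fix small constants $\eta,\varepsilon>0$ depending on $\theta,\chi,\lambda$, and then take $C$ large. Put $\Lambda=\ln(n/\delta)$. The assumptions give $n\rho\le\eta$ and $D\ge\|\mu\|^2\ge C\Lambda$.

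For independent examples $(x,y)$ and $(\tilde x,\tilde y)$, Gaussian and chi-squared tail bounds give
$$\big|D\langle x,\tilde x\rangle-\langle\mu_y,\mu_{\tilde y}\rangle\big|=O(\sqrt{D\Lambda})\le\varepsilon\|\mu\|^2,\qquad\big|\|x\|^2-1\big|\le\eta,\tag{12}$$
except with probability $\delta^2/(100n^2)$.

A union bound, Markov's inequality and Hoeffding's inequality show that the following hold together with probability at least $1-\delta/2$:

- (12) holds for all pairs of training points;
- conditionally on the sample, a test point satisfies (12) with all training points with probability at least $1-\delta$;
- the fractions of positive examples in the two U sets are within $\varepsilon$ of $\theta$ and $\theta'$.

The sample then meets the conditions of Theorems 4 and 6. It has a density, so it almost surely avoids the null set in Theorem 4. Every test point satisfying (12) with all training points is $K$-typical, and
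$$y\langle\bar x-\bar x',x\rangle\ge\frac\rho2\big((\theta-\theta')(1-\chi)-4\varepsilon\big).\tag{13}$$

It remains to check admissibility. The initial pre-activations of a neuron on its own set have the same sign distribution as a centered Gaussian vector whose covariance is the Gram matrix of that set. For small $\eta$, this matrix has condition number at most $2$. The Gaussian density is then at most $2^{n/2}$ times an isotropic Gaussian density. So all $n$ pre-activations are non-positive with probability at most $2^{-n/2}$. A union bound over the $2M$ neurons costs at most $\delta/2$.

For small $\eta$ and $\varepsilon$, the margin in (13) exceeds the error in (4). This proves the first and third rows of the table.

Every unbiased trajectory reaches risk $0<\ln2$, so its risk becomes negative by Theorem 2(c). Theorem 4 then gives the second row. ∎
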